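# Subquadratic Minimax Regret for Age-of-Information Scheduling over Source-Specific Non-Stationary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ sources that report to one receiver, each over its own unreliable channel, with one transmission per slot. The success probabilities are unknown, lie in $[p,P]$, and drift by at most $V_T$ over $T$ slots. For this coupled system, Wang, Zhang, Cheng, and Zhao bounded the Age-of-Information (AoI) regret against the finite-horizon oracle by $\widetilde O(p^{-3M}M^{25/3}V_T^{1/3}T^{2/3})$ when $V_T$ is known. They left a matching lower bound open. Under the same assumptions and against the same oracle, we give a scheduler with regret $O(M^{5/3}V_T^{1/3}T^{2/3})$. The bound has no logarithmic factor, and the scheduler does not know $V_T$. We also prove an $\Omega(V_T^{1/3}T^{2/3})$ lower bound for every fixed $M\ge2$ and $p<P$, which settles the minimax order in $V_T$ and $T$. Because the upper bound is subquadratic in $M$, a large coupled system has strictly smaller minimax regret than one with shared channels. We do not determine the optimal exponent of $M$.

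## I. Introduction

A monitor that tracks many sensors is useful only while its information is recent. AoI measures this requirement by the age of the newest update held from each sensor [2]. When each sensor has its own wireless link, the scheduler must weigh the age of a source against the reliability of its link. These reliabilities change over time and must be learned from transmission outcomes.

Wang, Zhang, Cheng, and Zhao [1] call this the coupled multi-source model. Their benchmark is the exact optimum of a finite-horizon Markov decision process (MDP) with known service rates. This optimum has no known closed form, and its state space is unbounded.

The optimal sum-AoI is of order $M^2$ per slot, and an error $\delta$ in all service rates can change it by order $M^2\delta$. One might therefore expect at least quadratic regret in $M$. However, most of this change is common to the learner and the oracle. Regret depends on how much the sensitivities of different optimal schedules can disagree. We show that the disagreement is small and nearly monotone in structure. We also show that it cannot vanish everywhere.

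### A. Related Work

*AoI regret under drifting channels.* The closest result is [1, Th. 5]. With $V_T$ known, an optimistic scheduler with ages capped at $Q$ has regret
$$
O\big(p^{-M}M^{7/3}Q\log(MT)\,V_T^{1/3}T^{2/3}\big),\qquad Q=\Theta\big(M^6p^{-2M}+Mp^{-M}\log T\big).
$$
For the decoupled model, where the sources share $K\ge2$ channels, [1, Th. 3] gives the lower bound $\Omega(M^2(KV_T)^{1/3}T^{2/3})$. That paper has neither a lower bound nor a budget-free guarantee for the coupled model. We borrow three ideas from it: synchronous coupling of trajectories, comparison with a frozen stationary MDP, and deriving no-starvation from the Bellman selector.

*Scheduling with known rates.* Kadota et al. [3] relate AoI to the variance of inter-delivery times and derive a square-root lower bound on the average cost. We use a finite-horizon form of their calculation. One of our comparison policies is a random-phase version of the fair-queueing schedules used for data broadcast [4]. Our bias estimate combines the classical $c\mu$ rule [5] with the vanishing-discount method [6].

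*Non-stationary bandits and reinforcement learning.* The rate $V_T^{1/3}T^{2/3}$ and the block construction for lower bounds come from [7]. Wei and Luo [8] attain this rate up to logarithms in finite communicating MDPs when the budget or the diameter is known. Their bound depends on the number of states, which is exponential in $M$ after capping. Shisher et al. [9] treat drifting restless bandits, including AoI scheduling, but measure regret in an episodic Lagrangian relaxation.

*Estimation tools.* Learning a scheduling rule without forced exploration appears in [10]. Our noise bound is an $\ell_1$ version of the localized width bound used in isotonic regression [11]. We choose the averaging length by a sequential form of Lepski's method [12].

### B. Our Contributions

- We reduce the coefficient of $V_T^{1/3}T^{2/3}$ from $\widetilde O(p^{-3M}M^{25/3})$ to $O(M^{5/3})$, without knowledge of $V_T$.
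- We prove a lower bound with the same dependence on $V_T$ and $T$, for every number of sources and every interval of service rates.
- We show that the sensitivity of an exactly optimal schedule to the service rates is close to a monotone vector that approximately follows the square-root law.

Section II states the model, and Section III develops the stationary MDP. Sections IV and V give the lower and upper bounds. Section VI concludes. Complete proofs are in the appendices.

## II. System Model

There are $M\ge2$ sources and $T\ge3$ slots. In slot $t$, the scheduler picks $I_t\in[M]:=\{1,\dots,M\}$ and then observes $X_t\in\{0,1\}$. Given the past, $X_t=1$ with probability $\mu_{I_t}(t)$. We call this event a delivery of source $I_t$. The path $\mu(\cdot)$ is fixed in advance.

### A. AoI Dynamics and Regret

For a vector $s$, let $c(s):=\sum_is_i$, and let $s^{(i)}$ be $s$ with coordinate $i$ set to zero. The ages start at $A(1)=\mathbf 1$ and obey
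$$
A(t+1)=\begin{cases}A(t)^{(I_t)}+\mathbf 1,&X_t=1,\\ A(t)+\mathbf 1,&X_t=0.\end{cases}
$$
The cost of policy $\pi$ is $\mathcal C^\pi(T):=\mathbb E\sum_{t\le T}c(A(t))$. Let $\mathcal C^\star(T)$ be the least cost of a causal policy that knows the whole path $\mu(\cdot)$. The regret is $R^\pi(T):=\mathcal C^\pi(T)-\mathcal C^\star(T)$.

### B. Channel Assumptions

**Assumption 1 (Drift).** $\sum_{t<T}\|\mu(t+1)-\mu(t)\|_\infty\le V_T$, where $V_T\ge1$.

**Assumption 2 (Rate bounds).** $\mu(t)\in[p,P]^M$ for all $t$, where $0<p<P<1$.

Our scheduler knows only $T,M,p,P$. In [1], the budget is $V_T=\Theta(T^\alpha)$ with $0<\alpha<1$, and $M$ is fixed as $T$ grows. Such budgets satisfy the hypotheses of both our theorems for all large $T$.

### C. Notations

The symbol $C$ denotes a constant that depends only on $p,P$ and may change between occurrences. We write $\operatorname{poly}(M)$ for a quantity bounded by $C$ times an absolute power of $M$. It never depends on a horizon or an initial state. Conditional expectation given everything before the outcome of slot $t$, including $I_t$, is $\mathbb E_t$. Distances between rate vectors are measured in $\|\cdot\|_\infty$.

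## III. The Uncapped AoI MDP

We plan with rate vectors $q\in\mathcal Q:=[p/2,(1+P)/2]^M$ and write $m_i:=1/q_i$. For $x\ge0$, define
$$
\Gamma_q(x):=\sum_{j\le k}m_jm_k\min\{q_jx_j,q_kx_k\}.
$$
This is the expected cost of clearing $M$ jobs with holding costs $x_j$ by the $c\mu$ rule. It approximates the AoI bias uniformly over the infinite state space.

**Lemma 1 (Bias approximation).** *There is $B=CM^4$ such that each $q\in\mathcal Q$ admits a number $\lambda(q)\in[M,CM^2]$ and a function $h_q$, with $h_q(\mathbf 1)=0$, satisfying*
$$
\lambda(q)+h_q(s)=c(s)+h_q(s+\mathbf 1)-\max_iq_iD_i(q,s),\tag{1}
$$
$$
0\le h_q(s)-\Gamma_q(s-\mathbf 1)\le B.\tag{2}
$$
*Here $D_i(q,s):=h_q(s+\mathbf 1)-h_q(s^{(i)}+\mathbf 1)$.*

Equation (1) is the average-cost optimality equation. An action is *$q$-greedy* if it attains the maximum, and $\pi_q$ always takes the smallest such action. For any policy with states $s_t$, equation (1) gives
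$$
c(s_t)+\mathbb E_th_q(s_{t+1})-h_q(s_t)\ge\lambda(q)+(q_{I_t}-\mathbb E_tX_t)D_{I_t}(q,s_t),\tag{3}
$$
with equality when $I_t$ is $q$-greedy.

By (2), a greedy action nearly maximizes $q_is_i$. An old source therefore cannot be ignored for long, even when the planning rates are wrong.

**Lemma 2 (No starvation).** *There is an integer $H_0\le CM^4$ with the following property. Suppose that every action is greedy for some vector in $\mathcal Q$ and succeeds with conditional probability at least $p/2$. Then, given any history, each source is delivered in the next $H_0$ slots with probability at least $1/2$.*

The next lemma compares the finite-horizon oracle with the stationary costs.

**Lemma 3 (Oracle cost).** *For $q,\nu\in\mathcal Q$, we have $|\lambda(q)-\lambda(\nu)|\le\operatorname{poly}(M)\|q-\nu\|_\infty$. Moreover,*
$$
\mathcal C^\star(T)\ge\sum_{t\le T}\lambda(\mu(t))-\operatorname{poly}(M)\sqrt{V_TT}.
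$$

Appendix A proves these three lemmas.

## IV. Lower Bound

A good scheduler samples every channel regularly, so there is no best arm to hide. The difficulty comes instead from a corner of the optimal average cost. Let $\mathbf e_1$ be the first unit vector.

**Lemma 4 (Existence of a corner).** *There are $\nu^*\in(p,P)^M$ and $\kappa>0$ such that, for all small $\delta>0$,*
$$
\tfrac12\big[\lambda(\nu^*+\delta\mathbf e_1)+\lambda(\nu^*-\delta\mathbf e_1)\big]\le\lambda(\nu^*)-\kappa\delta .
$$

The proof finds a recurrent state in which two very old sources tie. The two ways of breaking the tie have equal average costs but different derivatives in the first service rate. An oracle can therefore gain order $\delta$ per slot from a perturbation whose sign the learner cannot detect.

**Theorem 1 (Coupled system lower bound).** *For every $M\ge2$ and $0<p<P<1$, there is $c_0=c_0(M,p,P)>0$ with the following property. If $1\le V_T\le c_0T$, then every causal policy, even one that knows $V_T$, has*
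$$
R^\pi(T)\ge c_0V_T^{1/3}T^{2/3}
$$
*on some path satisfying Assumptions 1 and 2.*

The proofs are in Appendix B.

## V. Variation-Budget-Free Upper Bound

### A. Sensitivity of Optimal Schedules

Run $\pi_q$ for $H$ slots from state $s$ under constant rates $q$, and define
$$
g_i(q,s):=\frac{q_i^2}{H}\,\mathbb E\sum_{t\le H}\mathbb I\{I_t=i\}D_i(q,s_t).
$$
By (3), this measures the first-order effect of a change in $m_i$ on the cost per slot. The square-root law suggests the value
$$
u_i^0(q):=\tfrac12\sqrt{q_i}\sum_jq_j^{-1/2}.
$$
For $y\in\mathcal Q$ and a constant $C_0$, let $\mathcal U(y)$ be the polytope of vectors $u\in[0,C_0M]^M$ such that
$$
\|u-u^0(y)\|_1\le C_0M^{3/2},\qquad u_i\le u_j\ \text{ whenever }y_i\le y_j+M^{-6}.
$$

**Proposition 1 (Nearly monotone sensitivity).** *There are $C_0=C_0(p,P)$ and an integer $H_1=\operatorname{poly}(M)$ such that the following hold for all $H\ge H_1$, all $q\in\mathcal Q$, and all states $s$.*

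*(a) The run attempts each source at least $H/(C_0M)$ times in expectation.*

*(b) If $y\in\mathcal Q$ is within $M^{-6}$ of $q$, then some $u\in\mathcal U(y)$ satisfies*
$$
\|g(q,s)-u\|_1\le CM+H_1c(s)/H.
$$

The proof, in Appendix C, tests optimality against three modified schedules. The first removes a source and reinserts it periodically. This shows that sensitivity is nearly proportional to delivery rate. The second exchanges two sources and shows that a worse channel is not delivered noticeably more often. The third alternates two sources whose rates are almost equal.

The proposition identifies the norm in which estimation errors matter:
$$
\|x\|_y:=M\|x\|_\infty+\max_{u,u'\in\mathcal U(y)}\sum_i(u_i-u_i')\frac{x_i}{y_i^2}.
$$
It can be evaluated by linear programming, and it satisfies
$$
\|x\|_y\le CM^{3/2}\|x\|_\infty,\qquad \|x\|_y\le CM\|x\|_1.\tag{4}
$$

Enlarge $H_1$ so that $H_1\ge CM^4$ for a sufficiently large $C$. From now on, set
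$$
\bar c:=MH_0\lceil6\log_2T\rceil,\qquad H:=H_1\bar c,\qquad\varepsilon:=H^{-3}.
$$
A *window* consists of $H$ slots. If $\pi_q$ is used for one window from state $s$ under true rates $\mu(t)$, define
$$
\Xi:=\lambda(q)+\frac1H\,\mathbb E\sum_{t\le H}(q_{I_t}-\mu_{I_t}(t))D_{I_t}(q,s_t).
$$
By (3), $H\Xi$ is the expected cost of the window, apart from bias terms that telescope.

**Lemma 5 (Cost of a wrong plan).** *Let $q$ and $\nu$ be within $10\varepsilon$ of $y\in[p,P]^M$, and let $c(s)\le\bar c$. If the true rates stay within $v$ of $\nu$ during the window, then*
$$
\Xi\le\lambda(\nu)+C\|q-\nu\|_y+CH^3v.
$$

Independent noise correlates poorly with monotone vectors. It therefore costs a factor $M^{1/4}$ less than (4) suggests. For $\nu\in[p,P]^M$, let $\Psi_\nu(x)$ be the supremum of $\|x\|_y$ over all $y\in[p,P]^M$ within $M^{-6}/2$ of $\nu$.

**Lemma 6 (Cost of noise).** *Suppose that the coordinates of $\xi$ are independent, and that each is a centered average of $l$ independent Bernoulli variables. Then $\mathbb E\Psi_\nu(\xi)\le CM^{5/4}/\sqrt l$.*

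### B. The Scheduler

The scheduler keeps one plan during each *frame* of $F:=H^{10}$ slots. A coarse estimate $y^k$, called the *anchor*, reacts quickly to large changes. Finer candidate plans average over $L$ frames and are confined near the anchor. Set
$$
N:=\lfloor T/F\rfloor,\qquad n:=\Big\lfloor\frac{F}{4C_0M}\Big\rfloor,\qquad\mathcal L:=\{1,4,16,\dots\}\cap[1,N],\qquad\rho_L:=\frac{NM^{5/4}}{\sqrt{nL}}.
$$
For each $L\in\mathcal L$, group the frames into consecutive *$L$-blocks* of $L$ frames. The constant $C_1=C_1(p,P)\ge1$ below is fixed in (D.3).

**Algorithm 1: Anchored multiscale scheduler**

Initialize $y^1=p\mathbf 1$ and counters $\Sigma_L=0$. For each frame $k=1,\dots,N$:

1. For each $L\in\mathcal L$, average the frame estimates over the preceding $L$-block. Clip the average coordinatewise to the cube of radius $10\varepsilon$ around $y^k$, and call the result $q^{k,L}$. In the first $L$-block, use $q^{k,L}=y^k$.
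2. Choose the smallest $L$ with $\Sigma_L>6C_1\rho_L$, or the largest $L\in\mathcal L$ if there is none. Set $q^k=q^{k,L}$.
3. Follow $\pi_{q^k}$ throughout the frame.
4. Add $\|q^k-q^{k,L}\|_{y^k}$ to $\Sigma_L$ for every $L\in\mathcal L$.
5. Let the frame estimate $\widehat\mu^k_i$ be the success fraction of the first $n$ attempts on source $i$ in this frame. Use all attempts if there are fewer, and use zero if there are none.
6. Clip a copy of $\widehat\mu^k$ to $[p,P]^M$. If it is more than $4\varepsilon$ from $y^k$, take it as $y^{k+1}$. Otherwise set $y^{k+1}=y^k$.

Any remaining slots use $\pi_{p\mathbf 1}$.

### C. AoI-Regret Upper Bound

**Theorem 2 (Coupled system upper bound).** *There are an absolute constant $d$ and a constant $C=C(p,P)$ such that Algorithm 1 satisfies*
$$
R^\pi(T)\le C\,M^{5/3}\,V_T^{1/3}\,T^{2/3}
$$
*whenever $1\le V_T\le T/(CM\log T)^d$.*

Averaging over $\ell$ slots gives order $\ell/M$ samples per source. By Lemma 6, noise then costs $M^{7/4}\ell^{-1/2}$ per slot. By (4), drift costs $M^{3/2}\ell V_T/T$ per slot. These terms balance at $\ell=M^{1/6}(T/V_T)^{2/3}$, and the counters attain this balance without knowing $V_T$. Appendix D gives the proof.

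For budgets above the stated range, Lemma 2 gives $R^\pi(T)\le CM^5T$. The coefficient of $V_T^{1/3}T^{2/3}$ is therefore polynomial in $M\log T$ at every horizon.

For fixed $M,p,P$ and $V_T=\Theta(T^\alpha)$, Theorems 1 and 2 show that the minimax regret is $\Theta(V_T^{1/3}T^{2/3})$. By [1, Th. 3], it is asymptotically at most $CM^{-1/3}$ times the minimax regret of the decoupled system, even when that system has only two channels.

## VI. Conclusion

We determined the order of the minimax AoI regret of the coupled system in $V_T$ and $T$. We also reduced its dependence on the number of sources from exponential to $M^{5/3}$, using a scheduler that needs no variation budget.

The lower-bound constant depends on $M$ and does not match $M^{5/3}$, so the best exponent remains open. The exponent $d$ is large, and we have not optimized it. Our guarantee is statistical: the scheduler uses exact solutions of (1), and we make no claim about running time.

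## References

[1] X. Wang, J. Zhang, X. Cheng, and Y. Zhao, "Regret for age-of-information scheduling under non-stationary channels," arXiv:2611.39560, 2026.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[4] S. Hameed and N. H. Vaidya, "Efficient algorithms for scheduling data broadcast," *Wireless Networks*, 1999.

[5] C. Buyukkoc, P. Varaiya, and J. Walrand, "The $c\mu$ rule revisited," *Adv. Appl. Probab.*, 1985.

[6] L. I. Sennott, "Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs," *Oper. Res.*, 1989.

[7] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," in *Proc. NeurIPS*, 2014.

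[8] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," in *Proc. COLT*, 2021.

[9] M. K. C. Shisher, V. Tripathi, M. Chiang, and C. G. Brinton, "Online learning of Whittle indices for restless bandits with non-stationary transition kernels," arXiv:2506.18186, 2025.

[10] S. Krishnasamy, A. Arapostathis, R. Johari, and S. Shakkottai, "On learning the $c\mu$ rule in single and parallel server networks," arXiv:1802.06723, 2018.

[11] S. Chatterjee, "A new perspective on least squares under convex constraint," *Ann. Statist.*, 2014.

[12] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, 1990.

## Appendix A. Uncapped MDP Proofs

### A.1. Proof of Lemma 1

Fix $q$ and omit it from the notation.

**Step 1: The static problem.** The definition of $\Gamma$ gives
$$
q_i[\Gamma(x)-\Gamma(x^{(i)})]=\sum_km_k\min\{q_ix_i,q_kx_k\}\le c(x),\tag{A.1}
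$$
with equality if $i$ maximizes $q_ix_i$. Let two runs under rates $q$ start from $s$ and $\mathbf 1$ and share all actions and outcomes. Their difference $x(t)$ equals $s-\mathbf 1$ with the delivered coordinates set to zero. Hence
$$
\mathbb E\Gamma(x(t))-\mathbb E\Gamma(x(t+1))\le\mathbb Ec(x(t)).\tag{A.2}
$$

**Step 2: Lower-bound the discounted bias.** Let $U_\beta$ be the optimal cost with discount factor $\beta<1$. Costs are nonnegative and the action set is finite, so $U_\beta$ satisfies the Bellman equation and an optimal policy exists. Attempting the sources cyclically keeps each expected age at most $2M/p$. Thus
$$
M\le(1-\beta)U_\beta(\mathbf 1)\le\bar\lambda:=2M^2/p.
$$
Multiply (A.2) by $\beta^{t-1}$, sum over $t$, and use $\Gamma(x(t+1))\le CMc(x(t))$. This yields
$$
U_\beta(s)-U_\beta(\mathbf 1)\ge\frac{\Gamma(s-\mathbf 1)}{1+CM(1-\beta)}\ge0.
$$

**Step 3: Upper-bound the discounted bias.** Under an optimal policy from $\mathbf 1$, let $\tau_j$ be the first delivery slot of source $j$. Put $\alpha_t:=\beta^{t-1}\Pr(\tau_j\ge t)$. By Step 2,
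$$
U_\beta(\mathbf 1)\ge\sum_tt\alpha_t+\mathbb E[\beta^{\tau_j}]U_\beta(\mathbf 1).
$$
Since $1-\mathbb E\beta^{\tau_j}=(1-\beta)\sum_t\alpha_t$, we get $\sum_tt\alpha_t\le\bar\lambda\sum_t\alpha_t$. Also, $\alpha_t\le1$ implies $\sum_tt\alpha_t\ge\frac12(\sum_t\alpha_t)^2$. Therefore $\sum_t\alpha_t\le2\bar\lambda$. Copying this policy from any state $s'$ shows that
$$
U_\beta(s')\le U_\beta(\mathbf 1)+2\bar\lambda c(s').
$$

From $s$, serve each source until it is delivered, in decreasing order of $q_i(s_i-1)$. This takes $\sigma$ slots, with $\mathbb E\sigma^2\le CM^2$. It gives equality in (A.2) and leaves every age at most $\sigma$. Hence
$$
U_\beta(s)-U_\beta(\mathbf 1)\le\Gamma(s-\mathbf 1)+M\mathbb E\sigma^2+2\bar\lambda M\mathbb E\sigma\le\Gamma(s-\mathbf 1)+CM^4.
$$

**Step 4: Remove the discount.** By diagonalization, $(1-\beta)U_\beta(\mathbf 1)$ and all differences $U_\beta(s)-U_\beta(\mathbf 1)$ converge along some sequence $\beta\uparrow1$. Each Bellman equation has finitely many terms, so the limits satisfy (1) and (2). ∎

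### A.2. Proof of Lemma 2

Equations (2) and (A.1) give
$$
\Big|q_iD_i(q,s)-\sum_km_k\min\{q_is_i,q_ks_k\}\Big|\le B.\tag{A.3}
$$
Consequently, every $q$-greedy action $i$ satisfies
$$
q_is_i\ge\max_kq_ks_k-2B.\tag{A.4}
$$
Take $H_0\ge16B/p$ even, and suppose that source $j$ is not delivered for $H_0$ slots. During the second half of these slots, its age is at least $H_0/2$. By (A.4), each selected source then has age at least $pH_0/8$. Each source is therefore delivered at most $1+4/p$ times in that half.

The number of deliveries in that half stochastically dominates $\operatorname{Bin}(H_0/2,p/2)$. For a large enough $H_0\le CM^4$, it exceeds $M(1+4/p)$ with probability at least $1/2$. ∎

### A.3. Comparison Inequalities

We record some consequences for later use. From (2) and (A.3),
$$
0\le h_q(s)\le CMc(s)+B,\qquad|D_i(q,s)|\le C\big(\min\{c(s),Ms_i\}+B\big).\tag{A.5}
$$
Under the hypotheses of Lemma 2, the waiting time for a given source exceeds $lH_0$ with conditional probability at most $2^{-l}$. Each age in a run started from $\mathbf 1$ has the same unconditional tail bound. Both have mean at most $2H_0$.

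Consider any randomized policy started from $\mathbf 1$ under constant rates $q$, and any stopping time $\sigma$ with $\mathbb E\sigma^2<\infty$. Sum (3) up to $\min\{\sigma,l\}$ and let $l\to\infty$. Dominated convergence gives
$$
\mathbb E\sum_{t\le\sigma}(c(s_t)-\lambda(q))\ge-CM\,\mathbb Ec(s_{\sigma+1})-B.\tag{A.6}
$$

For arbitrary rates and a fixed horizon $\ell$, any policy started from $\mathbf 1$ satisfies
$$
\sum_{t\le\ell}\mathbb Ec(s_t)\ge\ell\lambda(q)-\operatorname{poly}(M)-\sum_{t\le\ell}\mathbb E\big|(q_{I_t}-\mathbb E_tX_t)D_{I_t}(q,s_t)\big|.\tag{A.7}
$$
To see this, let $l\le\ell$ be the last slot with $\mathbb Ec(s_l)\le\lambda(q)$. It exists because $c(\mathbf 1)=M$. Sum (3) over $t<l$, and bound $\mathbb Eh_q(s_l)$ by (A.5). Every slot after $l$ costs more than $\lambda(q)$ in expectation, which proves (A.7).

Finally, let $\tau_j$ be the first delivery slot of source $j$ when $\pi_q$ runs from $s$ under rates $q$. Then
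$$
h_q(s')-h_q(s)\le\sum_j(s_j'-s_j)\,\mathbb E\tau_j.\tag{A.8}
$$
As in [1], copy the actions and outcomes to a run from $s'$, and subtract the equality in (3) from the inequality. The terminal bias difference is bounded, by (2), and vanishes once all sources have been delivered. Letting the horizon grow proves (A.8).

### A.4. Proof of Lemma 3

Run $\pi_\nu$ from $\mathbf 1$ under constant rates $q$. Its long-run average cost is at least $\lambda(q)$ by (A.7). By (3), (A.5), and Lemma 2, it is at most $\lambda(\nu)+\operatorname{poly}(M)\|q-\nu\|_\infty$. Symmetry gives the first claim.

Put $\delta=\sqrt{V_T/T}$. Split the horizon into at most $1+V_T/\delta$ segments, in each of which the rates stay within $\delta$ of their initial value $\nu$. Resetting the ages to $\mathbf 1$ at the start of a segment, while keeping all actions and outcomes, cannot increase cost.

By (A.5) and (A.7), a segment of length $\ell$ then costs at least $\ell\lambda(\nu)-\operatorname{poly}(M)(1+\delta\ell)$. Summing over segments and applying the first claim proves the second. ∎

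## Appendix B. Lower-Bound Proofs

In this appendix only, the constants in $O(\cdot)$ may depend on $M$ as well as on $p,P$.

### B.1. Proof of Lemma 4

Fix $p<x_0<x_1<\nu_2<\dots<\nu_M<P$, and put $\bar x=(x_0+x_1)/2$. If $M\ge3$, choose $x_1-x_0$ small enough that $x_1\nu_2/\bar x<\nu_3$. Write $\nu(x)=(x,\nu_2,\dots,\nu_M)$ for $x\in[x_0,x_1]$.

**Step 1: Find a common recurrent state.** Consider a $\nu(x)$-greedy policy under any true rates in $[p,P]^M$. By Lemma 2, with probability at least $1/2$, all sources are delivered within $l=H_0\lceil\log_2(2M)\rceil$ slots. All ages are then at most $l$.

Suppose that a sufficiently long, fixed run of failures follows, and then $M$ successes. By (A.4), these successes serve $M,M-1,\dots,1$ in order. The resulting state is $s^\circ=(1,2,\dots,M)$. Thus the time to reach $s^\circ$ has a geometric tail, uniformly in the initial state, $x$, the policy, and the true rates.

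Let $h,h'$ both satisfy (1) and (2) at $\nu(x)$. By (3), $h'-h$ is a bounded submartingale along an $h$-greedy run. Stopping at $s^\circ$ gives $(h'-h)(s)\le(h'-h)(s^\circ)$. Exchanging $h$ and $h'$ gives equality, so the normalized bias is unique.

Any pointwise limit of biases as $x'\to x$ satisfies (1) and (2) at $\nu(x)$, by Lemma 3. Hence $D_i(\nu(x),s)$ is continuous in $x$.

**Step 2: Construct a tie.** Let $n$ be a large integer, used only in this proof. Starting from $s^\circ$, consider the following outcomes in order:

- $\lfloor(\nu_2/\bar x-1)n\rfloor$ failures, then $M-1$ successes;
- $n$ failures, then $M-2$ successes.

By (A.4), the first group of successes serves $M,\dots,2$ and the second serves $M,\dots,3$. This holds for every $x$ and every greedy policy. The final state $s^*$ satisfies
$$
s_1^*=\nu_2n/\bar x+O(1),\qquad s_2^*=n+O(1),\qquad s_j^*\le M\quad(j\ge3).
$$
It has positive stationary probability under every stationary greedy policy.

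By (A.4), only actions 1 and 2 can be greedy at $s^*$. Only action 2 is greedy when $x=x_0$, and only action 1 is greedy when $x=x_1$. By continuity, both are greedy at some $x^*\in(x_0,x_1)$. Put $\nu^*=\nu(x^*)$. Then (A.4) gives $x^*s_1^*=\nu_2n+O(1)$.

**Step 3: Compare the two sensitivities.** Let $\pi^1,\pi^2$ be stationary $\nu^*$-greedy policies that differ only at $s^*$, where $\pi^a$ takes action $a$. Put
$$
\varphi_t:=\mathbb I\{I_t=1\}D_1(\nu^*,s_t).
$$
Let $\bar\varphi^a$ be its stationary mean under $\pi^a$ and rates $\nu^*$. Both means are $O(1)$ uniformly in $n$, by (A.5) and Lemma 2.

Let $\sigma$ be the first slot after slot 1 with state $s^\circ$. Under $\pi^1$ started from $s$, define
$$
\psi(s):=\mathbb E\sum_{t<\sigma}(\varphi_t-\bar\varphi^1).
$$
Then $\psi(s^\circ)=0$, $|\psi(s)|=O(c(s))$, and $\psi(s_t)=\varphi_t-\bar\varphi^1+\mathbb E_t\psi(s_{t+1})$ along $\pi^1$.

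Let $\psi^a$ be the same expectation from $s^*$ when the first action is $a$ and $\pi^1$ is used afterward. Averaging $\varphi_t-\bar\varphi^1+\mathbb E_t\psi(s_{t+1})-\psi(s_t)$ under the stationary law $\varpi$ of $\pi^2$ gives
$$
\bar\varphi^2-\bar\varphi^1=\varpi(s^*)(\psi^2-\psi^1).\tag{B.1}
$$

Let $\tau_j$ be the first delivery slot of source $j$. After $\tau_1$, we have $|\varphi_t|=O(t)$ by (A.5). These slots contribute $O(\mathbb E\sigma^2)=O(1)$ to $\psi^a$. Each attempt on source 1 succeeds with probability $x^*$, so
$$
\mathbb E\sum_{t\le\tau_1}\varphi_t=\frac1{x^*}\mathbb ED_1(\nu^*,s_{\tau_1}).
$$
By (A.3),
$$
x^*D_1(\nu^*,s_{\tau_1})=n\big(\nu_2/x^*+\mathbb I\{\tau_1<\tau_2\}\big)+O(\tau_1).
$$
Let $\theta$ be the probability of $\tau_1<\tau_2$ under $\pi^1$ from $s^*+\mathbf 1$. From $s^*$, this probability is $x^*+(1-x^*)\theta$ after action 1 and $(1-\nu_2)\theta$ after action 2. The difference is $x^*(1-\theta)+\nu_2\theta\ge p$. Therefore $\psi^1-\psi^2\ge pn-O(1)$.

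Fix $n$ large enough that this is positive. By (B.1), $\bar\varphi^1>\bar\varphi^2$.

**Step 4: Obtain the corner.** Run the fixed policy $\pi^a$ under rates $\nu(x)$, and let $\bar\varphi^a(x)$ be the stationary mean of $\varphi_t$. By (3) and (A.7),
$$
\lambda(\nu(x))\le\lambda(\nu^*)-(x-x^*)\bar\varphi^a(x).
$$
The mean $\bar\varphi^a(x)$ is a ratio of expectations over a return cycle of $s^\circ$. By Step 1, both expectations are uniform limits of polynomials in $x$, so the mean is continuous. Use $a=1$ at $x^*+\delta$ and $a=2$ at $x^*-\delta$. The lemma follows with $\kappa=(\bar\varphi^1-\bar\varphi^2)/4$. ∎

### B.2. Proof of Theorem 1

**Step 1: Draw the path.** For a small constant $\eta>0$, set
$$
\delta=\Big(\frac{\eta V_T}{4T}\Big)^{1/3},\qquad\ell=\lfloor\eta/\delta^2\rfloor.
$$
In each block of $\ell$ slots, use rates $\nu^*+\theta\delta\mathbf e_1$ with an independent uniform sign $\theta$. If $V_T/T$ is small, these rates lie in $[p,P]^M$ and their variation is at most $2\delta T/\ell\le V_T$. All expectations below include the signs.

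**Step 2: Bound the oracle cost.** The oracle may act greedily for the true rates in each block. By (3), (A.5), and Lemmas 2 and 4,
$$
\mathbb E\mathcal C^\star(T)\le T\lambda(\nu^*)-\kappa\delta T+O(1+T/\ell).
$$

**Step 3: Bound the learner cost.** Let $\widehat\theta_t$ be the posterior mean of the current sign. Within a block, it is a martingale that starts at zero. By Bayes' rule, its increments are $O(\delta)$. Hence $\mathbb E\widehat\theta_t^2=O(\eta)$.

Apply (A.7) with $q=\nu^*$ in the learner's filtration. By (A.5), its last term is at most
$$
O(\delta)\,\mathbb E\sum_t|\widehat\theta_t|\,\mathbb I\{I_t=1\}A_1(t)\le O(\delta)\,\mathbb E\sum_t|\widehat\theta_t|\,\mathbb I\{I_t=1\}X_tA_1(t),
$$
where we used $\mathbb E_tX_t\ge p$. On every path,
$$
\sum_t\mathbb I\{I_t=1\}X_tA_1(t)^2\le2\sum_tA_1(t).
$$
If the learner's expected cost is at most $T\lambda(\nu^*)$, Cauchy–Schwarz therefore bounds that term by $O(\sqrt\eta\,\delta T)$. In either case,
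$$
\mathbb E\mathcal C^\pi(T)\ge T\lambda(\nu^*)-O(1+\sqrt\eta\,\delta T).
$$

Fix $\eta$ small enough. The average regret is then at least $\kappa\delta T/2-O(1+\delta^2T/\eta)$. This is at least $\kappa\delta T/4$ when $1\le V_T\le c_0T$ and $c_0$ is small. Some choice of signs attains at least the average. ∎

## Appendix C. Proof of Proposition 1

Write $\lambda=\lambda(q)$, $h=h_q$, and
$$
S:=\sum_i\sqrt{m_i},\qquad\Lambda:=S^2/2,\qquad z_i:=S\sqrt{m_i}\in[M,CM].
$$
Then $\sum_iz_i=q_jz_j^2=2\Lambda$ for every $j$, and $u_i^0(q)=\Lambda/z_i$. We take $H_1$ large enough that every term $\operatorname{poly}(M)/H$ below is at most one.

Steps 1–3 show that optimal deliveries are nearly periodic. Steps 4–7 compare the optimal schedule with modified schedules. Steps 8–9 translate these comparisons into a statement about $g$.

**Step 1: Show that $\lambda\le\Lambda+CM$.** Give source $i$ marks at the points $\sqrt{m_i}(k+\phi_i)$, $k\ge0$, where the $\phi_i$ are independent and uniform on $[0,1]$. Process the marks in $[0,\ell]$ in order, serving each until delivery. The expected duration is $\ell S$.

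Given $\phi_i$, the time between consecutive deliveries of $i$ is a sum of $M$ independent contributions, one from each source. Each contribution has variance at most $C$, and their total mean is $\sum_j\sqrt{m_im_j}=z_i$. The expected cost is therefore at most
$$
\sum_i\frac{\ell}{\sqrt{m_i}}\Big(\frac{z_i^2}2+CM\Big)+\operatorname{poly}(M)\le\ell S(\Lambda+CM)+\operatorname{poly}(M).
$$
The expected terminal ages are at most $\operatorname{poly}(M)$. Apply (A.6) and let $\ell\to\infty$.

**Step 2: Control the inter-delivery times.** Call the $H$-slot run of $\pi_q$ from $s$ the *reference run*. Let $a(t)$ be the ages that its deliveries would produce from $\mathbf 1$, and put $\mathcal C:=\sum_{t\le H}c(a(t))$. With $x(t)=s_t-a(t)$, equations (3), (A.2), and (2) give
$$
\mathbb E\mathcal C\le\lambda H+h(s)-\Gamma(s-\mathbf 1)-\mathbb E\big[h(s_{H+1})-\Gamma(x(H+1))\big]\le\lambda H+B.\tag{C.1}
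$$
Also, $\mathbb E\mathcal C\ge\lambda H-\operatorname{poly}(M)$ by (A.7).

Cut $[H]$ after each delivery of source $i$, and let $\mathcal J_i$ be the resulting family of intervals. Let $\mathcal J$ be the disjoint union of these families, and put $z_J=z_i$ for $J\in\mathcal J_i$. An interval $J$ contributes $|J|(|J|+1)/2$ to $\mathcal C$.

Let $f_i$ be the expected fraction of slots that attempt $i$, and put $r_i=q_if_i$. Then $Hr_i\le\mathbb E|\mathcal J_i|\le Hr_i+1$, and
$$
\sum_{J\in\mathcal J_i}|J|^2=\sum_{J\in\mathcal J_i}(|J|-z_i)^2+2z_iH-|\mathcal J_i|z_i^2.\tag{C.2}
$$
Since $r_iz_i^2=2\Lambda f_i$, summing over $i$ shows that
$$
\Big|2\mathbb E\mathcal C-MH-2\Lambda H-\mathbb E\sum_{J\in\mathcal J}(|J|-z_J)^2\Big|\le CM^3.
$$
Letting $H\to\infty$ gives $\lambda\ge\Lambda$. For finite $H$, Step 1 and (C.1) give
$$
\mathbb E\sum_{J\in\mathcal J}(|J|-z_J)^2\le CMH.\tag{C.3}
$$

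Call $J$ *short* if $|J|<M/2$, and *long* if $|J|>Z:=2\max_iz_i$. By (C.3),
$$
\mathbb E\,\#\{\text{short }J\}\le CH/M,\qquad\mathbb E\sum_{J\text{ long}}|J|^2\le CMH.\tag{C.4}
$$
The first bound implies $r_i\le C/M$. Cauchy–Schwarz and (C.2) give $H^2\le(Hr_i+1)\,CMH$. Since $f_i\ge r_i$, this proves part (a).

Next, $\sum_{J\in\mathcal J_i}(|J|-z_i)=H-|\mathcal J_i|z_i$ and $|\mathcal J|\le H+M$. Cauchy–Schwarz and (C.3) therefore give $\sum_i|1-r_iz_i|\le C\sqrt M$. With $w_i:=\Lambda r_i$, we obtain
$$
0\le w_i\le CM,\qquad\|w-u^0(q)\|_1\le CM^{3/2}.\tag{C.5}
$$

**Step 3: Bound three error terms.** Let $Z_j(t)$ be the length of the interval of $\mathcal J_j$ that contains $t$. Define
$$
Y_t:=\sum_j\big(Z_j(t)+\tfrac12\big)-\lambda,\qquad\gamma_i:=\frac1H\mathbb E\sum_t\mathbb I\{I_t=i\}Y_t.
$$
Since $\sum_tY_t=2\mathcal C-MH/2-\lambda H$, Steps 1 and 2 give
$$
\Big|\sum_i\gamma_i-\Lambda\Big|\le CM.\tag{C.6}
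$$
Let $n_i(J)$ count the attempts on $i$ in $J$, and put
$$
b_i:=\frac1H\mathbb E\sum_{J\in\mathcal J}n_i(J)^2,\qquad b_i':=\frac1H\mathbb E\sum_{J\in\mathcal J_i}n_i(J)\big(|J|+\tfrac12\big),
$$
$$
\chi_i:=\frac1H\mathbb E\sum_t\mathbb I\{I_t=i\}(X_t-q_i)Y_t.
$$
We claim that
$$
\sum_i(b_i+b_i'+|\chi_i|)\le CM.\tag{C.7}
$$

By (C.4), long intervals contribute at most $CM$ to $\sum_i(b_i+b_i')$. The other intervals contribute at most $Z+1$ to $\sum_ib_i'$.

Their contribution to $\sum_ib_i$ is at most $(2M/H)\sum_t\mathbb Ek_t$, where $k_t$ counts the attempts on source $I_t$ in $[t,t+Z]\cap[H]$. The mean of $k_t$ is at most $2/p$ times the expected number of deliveries of that source in this range. The number of these deliveries is at most $1+2Z/M$ plus the number of short intervals ending in the range. Hence
$$
\sum_t\mathbb Ek_t\le CH+C(Z+1)H/M\le CH.
$$

For the last term, let $\zeta_t=\operatorname{sgn}(\chi_{I_t})(X_t-q_{I_t})$ and $\zeta(J)=\sum_{t\in J}\zeta_t$. The $\zeta_t$ are martingale differences. Also, $Y_t$ equals a constant plus $\sum_{J\ni t}(|J|-z_J)$. Thus
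$$
H\sum_i|\chi_i|=\mathbb E\sum_{J\in\mathcal J}\zeta(J)(|J|-z_J).
$$
Whether an earlier slot shares an interval of $\mathcal J_j$ with slot $t$ is known before $X_t$. Cross terms therefore vanish, and $\mathbb E\sum_J\zeta(J)^2\le MH$. Cauchy–Schwarz and (C.3) complete the proof of (C.7).

**Step 4: Simulate the reference run.** A channel of rate $b$ can simulate an attempt of rate $a$ using $1+\Delta$ real slots. It delivers exactly when the simulated outcome $X$ is a success, and it does so in the last slot used.

- If $b\ge a$, make one real attempt with probability $a/b$. Otherwise declare failure without using a slot. Then $\mathbb E[\Delta\mid X]=-(1-X)(1-a/b)/(1-a)$.
- If $b<a$, make a real attempt, and after each failure try again with probability $(1-b/a)/(1-b)$. Then $\Delta$ is geometric, independent of $X$, and has mean $a/b-1$.

In both cases, $\mathbb E[|\Delta|\mid X]\le\mathbb E[\Delta^2\mid X]\le C|a-b|$.

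In Steps 5–7, a real system with rates $q$ starts from $\mathbf 1$ and generates the reference run internally. It spends $1+\Delta_t$ real slots on reference slot $t$ and incurs total cost $\mathcal C'$. Each construction is a causal randomized policy. Its expected terminal ages are $\operatorname{poly}(M)$, by Lemma 2 and because each reference slot takes at most $C$ real slots in conditional expectation. Equations (A.6) and (C.1) therefore give
$$
\mathbb E\Big[\mathcal C'-\mathcal C-\lambda\sum_t\Delta_t\Big]\ge-\operatorname{poly}(M).\tag{C.8}
$$
Stretching an interval $J$ by $\Delta(J):=\sum_{t\in J}\Delta_t$ changes its cost by
$$
\big(|J|+\tfrac12\big)\Delta(J)+\tfrac12\Delta(J)^2.\tag{C.9}
$$

**Step 5: Remove and reinsert one source.** Fix $i$ and put $l=\lceil z_i\rceil$. Replace every reference attempt on $i$ by a private coin that takes no real time. Choose a uniform residue modulo $l$. Before each reference slot with that residue, serve $i$ until delivery. Given the reference run, the mean of $\Delta_t$ is $m_i/l-\mathbb I\{I_t=i\}$.

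Source $i$ now has at most $H/l+2$ intervals, each no longer than $l$ plus one geometric service time. Its expected cost is at most $H(z_i/2+C)$. By (C.2), its expected cost in $\mathcal C$ was at least $H(z_i-\Lambda f_i-1)$.

For the other sources, the linear terms in (C.9), together with $-\lambda\sum_t\Delta_t$, equal $\sum_t\Delta_t(Y_t-Z_i(t)-\frac12)$. By (C.6) and $m_i\Lambda/z_i=z_i/2$, their mean is at most
$$
H(z_i/2+C-\gamma_i+b_i').
$$
The quadratic terms have mean at most
$$
C\,\mathbb E\sum_{J\in\mathcal J}\big[n_i(J)^2+(1+|J|/M)^2\big]\le CH(b_i+1).
$$
Substitution in (C.8) gives $\gamma_i\le\Lambda f_i+C(1+b_i+b_i')$. By (C.7), the positive parts of $\gamma_i-\Lambda f_i$ sum to at most $CM$. By (C.6), so do the negative parts. Hence
$$
\sum_i|q_i\gamma_i-w_i|\le CM.\tag{C.10}
$$

**Step 6: Exchange two sources.** Suppose that $q_j-q_i>M^{-4}$. Let real source $j$ simulate the reference attempts on $i$, and let real source $i$ simulate those on $j$. Step 4 gives
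$$
\mathbb E\sum_t\Delta_tY_t=H(m_i-m_j)\Big[q_j\gamma_j-q_i\gamma_i+\frac{q_i\chi_i}{1-q_i}\Big].
$$
By Cauchy–Schwarz within each interval,
$$
\mathbb E\sum_J\Delta(J)^2\le CH(m_i-m_j)(b_i+b_j).
$$
Use (C.8) and (C.9), and divide by $H(m_i-m_j)\ge HM^{-4}$. We obtain
$$
q_i\gamma_i\le q_j\gamma_j+C(1+|\chi_i|+b_i+b_j).\tag{C.11}
$$

**Step 7: Alternate two similar sources.** Suppose that $i\ne j$ and $|q_i-q_j|\le M^{-4}$. Relabel the reference deliveries of this pair so that they alternate between $i$ and $j$.

After relabeling, the pair's last-update times are its two latest delivery times. Its age sum is therefore never larger than before. The sum is smaller by at least one in the slot after any two successive pair deliveries that originally went to the same source. Thus relabeling reduces the expected cost by at least $H|r_i-r_j|-2$.

To realize the relabeled run, simulate each attempt on the pair with the real source whose turn is next. By Step 4 and (C.9), the stretching and the term $-\lambda\sum_t\Delta_t$ together add at most
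$$
CM^{-4}(\mathbb E\mathcal C+\lambda H)\le CH/M^2
$$
in expectation. Now (C.8) gives $|r_i-r_j|\le C/M^2+\operatorname{poly}(M)/H$. Multiplying by $\Lambda$ yields
$$
|w_i-w_j|\le C.\tag{C.12}
$$

**Step 8: Relate $g$ to $\gamma$.** By (1),
$$
q_{I_t}D_{I_t}(q,s_t)=c(s_t)-\lambda+h(s_t+\mathbf 1)-h(s_t).
$$
Continue the reference run beyond $H$. Let $\tau_j(t)$ count the slots from $t$ through the next delivery of $j$. A failure leads to state $s_t+\mathbf 1$, so applying (A.8) in both directions gives
$$
\sum_j\mathbb E_t[\tau_j(t)-1\mid X_t=0]\le h(s_t+\mathbf 1)-h(s_t)\le\sum_j\mathbb E_t\tau_j(t).
$$
We have $a_j(t)+\tau_j(t)-1=Z_j(t)$ unless $t$ lies in an unfinished last interval of $j$. In that case, the left side is larger by $\tau_j(H+1)$. Therefore
$$
\mathbb E_t[Y_t\mid X_t=0]-\frac M2\le q_{I_t}D_{I_t}(q,s_t)\le\mathbb E_t[Y_t+E_t]+\frac M2,
$$
where $E_t\ge0$ is $c(x(t))$ plus these excesses. Lemma 2 gives
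$$
\mathbb E\sum_{t\le H}E_t\le2H_0c(s)+4MH_0^2.
$$
Moreover,
$$
\mathbb E_t[Y_t\mid X_t=0]=\mathbb E_tY_t-\frac{\mathbb E_t[(X_t-q_{I_t})Y_t]}{1-q_{I_t}}.
$$
Multiply the two-sided bound by $q_i\mathbb I\{I_t=i\}/H$, sum over $t$, and take expectations. With (C.7) and (C.10), this proves
$$
\|g(q,s)-w\|_1\le CM+H_1c(s)/H.\tag{C.13}
$$

**Step 9: Construct the monotone vector.** Put $e_i=|q_i\gamma_i-w_i|+C(1+|\chi_i|+b_i)$, so that $\sum_ie_i\le CM$. By (C.11) and (C.12),
$$
w_i\le w_j+e_i+e_j\qquad\text{whenever }q_i\le q_j+M^{-4}.
$$
Let $\preceq$ be the transitive closure of the relation $y_i\le y_j+M^{-6}$. If $i\preceq j$, then $q_i\le q_j+(M+1)M^{-6}\le q_j+M^{-4}$. Define
$$
u_j:=\max_{i\preceq j}\max\{w_i-e_i,0\}.
$$
This vector satisfies the order constraints of $\mathcal U(y)$. It also satisfies $0\le u_j\le\max_iw_i$ and $|u_j-w_j|\le e_j$.

Finally, $\|u^0(q)-u^0(y)\|_1\le CM^2\|q-y\|_\infty\le C$. Hence (C.5) shows that $u\in\mathcal U(y)$ for a large enough $C_0$, and (C.13) proves part (b). ∎

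## Appendix D. Upper-Bound Proofs

The choice of $H_1$ ensures that $10\varepsilon\le\frac12\min\{M^{-6},p,1-P\}$. In particular, every candidate plan lies in $\mathcal Q$.

### D.1. Proof of Lemma 5

Put $\delta=\|q-\nu\|_\infty\le20\varepsilon$, and first allow any initial state $s$. Throughout the window, $|D_i|\le C(c(s)+MH)$. The laws of the window under the true rates and under $q$ differ in total variation by at most $H(\delta+v)$. Hence
$$
\Xi-\lambda(q)\le\sum_ig_i(q,s)\frac{q_i-\nu_i}{q_i^2}+CH(c(s)+MH)(\delta^2+v).
$$
Apply Proposition 1(b), and replace $q_i^2$ by $y_i^2$ at a cost of at most $CM^2\varepsilon\delta$. This gives
$$
\begin{aligned}
\Xi-\lambda(q)\le{}&\max_{u\in\mathcal U(y)}\sum_iu_i\frac{q_i-\nu_i}{y_i^2}+C\delta\Big(M+\frac{H_1c(s)}H\Big)\\
&+CH(c(s)+MH)(\delta^2+v).
\end{aligned}\tag{D.1}
$$
When $c(s)\le\bar c$, the last two terms total at most $CM\delta+CH^3v$.

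Now run $\pi_\nu$ from $\mathbf 1$ under constant rates $q$. Apply (D.1) to each window, with $q$ and $\nu$ exchanged and $v=0$. The bound is affine in $c(s)$, whose mean is at most $2MH_0\le\bar c$. The long-run average cost is at least $\lambda(q)$ by (A.7). Thus
$$
\lambda(q)\le\lambda(\nu)+\max_{u'\in\mathcal U(y)}\sum_iu_i'\frac{\nu_i-q_i}{y_i^2}+CM\delta.
$$
Adding the two bounds proves the lemma. ∎

### D.2. Proof of Lemma 6

Order the sources so that $\nu$ is nondecreasing. Put $u^0=u^0(\nu)$ and $\zeta_i=\xi_i/\nu_i^2$. For every $y$ in the definition of $\Psi_\nu$, each $u\in\mathcal U(y)$ is nondecreasing, lies in $[0,CM]^M$, and satisfies $\|u-u^0\|_1\le CM^{3/2}$. Taking the supremum over all vectors with these three properties,
$$
\Psi_\nu(\xi)\le CM\|\xi\|_\infty+2\sup_u\Big|\sum_i(u_i-u_i^0)\zeta_i\Big|.
$$
Since $\mathbb E\xi_i^4\le C/l^2$, the first term has mean at most $CM^{5/4}/\sqrt l$.

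Let $G_k=\sum_{i\le k}\zeta_i$. For a level $x\in[0,CM]$, let $k(x)$ and $k_0(x)$ count the coordinates of $u$ and $u^0$ that are at most $x$. Both vectors are nondecreasing, so
$$
\sum_i(u_i-u_i^0)\zeta_i=\int\big(G_{k_0(x)}-G_{k(x)}\big)\,dx,\qquad\|u-u^0\|_1=\int|k(x)-k_0(x)|\,dx.
$$
For any $\eta>0$, the supremum is therefore at most
$$
C\eta M^{3/2}+\int_0^{CM}\max_k\big(|G_k-G_{k_0(x)}|-\eta|k-k_0(x)|\big)\,dx.
$$
The index $k_0(x)$ is deterministic, and Hoeffding's lemma gives $\mathbb Ee^{\theta\zeta_i}\le e^{C\theta^2/l}$. Apply the maximal inequality for exponential supermartingales on each side of $k_0(x)$ and for each sign. The integrand exceeds $z$ with probability at most $4e^{-\eta lz/C}$, so its mean is at most $C/(\eta l)$. Choosing $\eta=M^{-1/4}l^{-1/2}$ proves the lemma. ∎

### D.3. Proof of Theorem 2

Write $V=V_T$. Let $\mu^k$ be the rate vector in the first slot of frame $k$. Let $v_k$ be the sum of $\|\mu(t+1)-\mu(t)\|_\infty$ over its slots, with $\mu(T+1)=\mu(T)$.

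Let $L^*$ be the largest power of four with $FL^*\le M^{1/6}(T/V)^{2/3}$. For large enough $C$ and $d$, the hypothesis ensures that
$$
L^*\in\mathcal L,\qquad N/L^*\ge\sqrt M\log T,\qquad\rho_{L^*}\ge1.
$$
Steps 1–3 hold for any causal rule that chooses among the candidates. Their constants therefore do not depend on $C_1$.

**Step 1: Define a good event.** Take independent variables $U_{k,i,l}$, uniform on $[0,1]$. Let the $l$-th attempt on $i$ in frame $k$, made in slot $t$, succeed exactly when $U_{k,i,l}\le\mu_i(t)$. This gives the correct law.

Fix $L\le L^*$. For an $L$-block $b\ge3$, let $\omega_b$ be the sum of $v_k$ over blocks $b-2$, $b-1$, and $b$. Then $\sum_b\omega_b\le3V$. Let $\nu^b$ be the rate vector at the start of block $b-1$.

The *sample* for $(b,i)$ consists of the $nL$ variables $U_{k,i,l}$ with $k$ in block $b-1$ and $l\le n$. Let $\xi_i^b$ be the fraction of this sample below $\nu_i^b$, minus $\nu_i^b$.

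Write $W=F/H=H^9$. With probability at least $1-T^{-2}$, all of the following hold.

1. We have $c(A(t))\le\bar c$ for all $t\le T+1$.
2. In every frame, each source is attempted at least $W/4$ times. It is attempted at least $n$ times if the plan is within $18\varepsilon$ of the true rates throughout the frame.
3. For every frame, $\|\widehat\mu^k-\mu^k\|_\infty\le\varepsilon+v_k$.
4. For all $L\le L^*$, $b$, and $i$, the fraction of the sample within $\omega_b$ of $\nu_i^b$ is at most $4\omega_b+C\log T/(nL)$.
5. For all $L\le L^*$, we have $L\sum_b\Psi_{\nu^b}(\xi^b)\le C\rho_L$.

Item 1 follows from Lemma 2 and a union bound.

For item 2, each window delivers a given source with conditional probability at least $1/2$. If the plan is within $18\varepsilon$, Proposition 1(a) and a total-variation bound give at least
$$
\frac H{C_0M}-18H^2\varepsilon\ge\frac H{2C_0M}
$$
conditionally expected attempts per window. Azuma's inequality over the $W$ windows bounds each failure probability by $e^{-W/(CM^2)}$.

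For item 3, apply Hoeffding's inequality to $U_{k,i,1},\dots,U_{k,i,l}$ at the two fixed thresholds $\mu_i^k\pm v_k$, for every $W/4\le l\le n$. Each deviation exceeds $\varepsilon$ with probability at most $2e^{-H^3/2}$. The observed success fraction lies between the two empirical fractions. Item 4 is a Chernoff bound.

For item 5, Lemma 6 bounds the mean by $C\rho_L$. The quantity depends on at most $MnN$ independent variables, and by (4) each can change it by at most $CM/n$. By McDiarmid's bounded-differences inequality, it exceeds its mean by more than $CM^{3/2}\sqrt{N\log T/n}$ with probability at most $T^{-4}$. This deviation is at most $C\rho_L$, because $N/L\ge\sqrt M\log T$.

We work on this event until Step 5.

**Step 2: Control the anchor.** Item 3 and the update rule give
$$
\|y^k-\mu^k\|_\infty\le5\varepsilon+2v_{k-1}\qquad(k\ge2).\tag{D.2}
$$
If successive anchor changes occur after frames $k'<k$, then
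$$
4\varepsilon<2\varepsilon+2\sum_{j=k'}^kv_j.
$$
The anchor therefore changes at most $1+2V/\varepsilon$ times.

**Step 3: Bound the candidate errors.** We show that, for some $C_1=C_1(p,P)\ge1$,
$$
\mathcal E_L:=\sum_{k\le N}\|q^{k,L}-\mu^k\|_{y^k}\le C_1\rho_L\qquad(L\le L^*).\tag{D.3}
$$
By (4), the first two blocks contribute at most $CM^{3/2}L$. In a later block with $\omega_b>\varepsilon$, clipping and (D.2) give $\|q^{k,L}-\mu^k\|_\infty\le17\omega_b$. All such blocks contribute at most $CM^{3/2}LV$.

Now suppose that $\omega_b\le\varepsilon$. In blocks $b-1$ and $b$, the anchor is within $7\varepsilon$ of $\mu^k$. Every plan used in block $b-1$ is thus within $18\varepsilon$ of the true rates. By item 2, its frame estimates use exactly $n$ attempts per source.

By item 3, the average of these estimates is within $3\varepsilon$ of $\mu^k$ for each frame $k$ of block $b$. It is therefore not clipped. Item 4 now gives
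$$
\|q^{k,L}-\mu^k-\xi^b\|_\infty\le5\omega_b+\frac{C\log T}{nL}.
$$
Also, $y^k$ is within $8\varepsilon$ of $\nu^b$, so $\|\xi^b\|_{y^k}\le\Psi_{\nu^b}(\xi^b)$. Summing and using item 5 and $V\ge1$,
$$
\mathcal E_L\le C\Big(\rho_L+M^{3/2}LV+\frac{NM^{3/2}\log T}{nL}\Big).
$$
The second term is at most $C\rho_L$ because $(FL)^{3/2}\le M^{1/4}T/V$. The third is at most $\rho_L$ because $n\ge\sqrt M\log^2T$. This proves (D.3).

**Step 4: Analyze the selection rule.** We show by induction over frames that no counter with $L<L^*$ crosses its threshold.

As long as this holds, $L^*$ is selected whenever its counter is above its threshold, and that counter then stops growing. One frame adds at most $CM^{3/2}\varepsilon\le1$ to a counter. Hence $\Sigma_{L^*}\le7C_1\rho_{L^*}$. For $L<L^*$, the triangle inequality and $\rho_{L^*}\le\rho_L/2$ give
$$
\Sigma_L\le\Sigma_{L^*}+\mathcal E_{L^*}+\mathcal E_L\le8C_1\rho_{L^*}+C_1\rho_L\le5C_1\rho_L.
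$$
This completes the induction. It also shows that
$$
\sum_k\|q^k-\mu^k\|_{y^k}\le8C_1\rho_{L^*}.\tag{D.4}
$$

The selected length is nonincreasing and never falls below $L^*$. The plan can change only at an $L^*$-block boundary, an anchor change, or a change of length. It therefore changes at most
$$
C\big(N/L^*+V/\varepsilon+\log T\big)\tag{D.5}
$$
times.

**Step 5: Sum the costs.** By (3), the expected cost of the complete frames is the expectation of $H\sum\Xi$ plus the bias terms. Here the sum runs over all windows, and each $\Xi$ is conditioned on the history at the start of its window. The bias terms telescope except at plan changes. On the good event, each change costs at most $CM\bar c+B\le CH$.

On that event, consider a frame $k\ge2$ with $v_{k-1}\le\varepsilon$. By (D.2), Lemma 5 applies to all its windows with $y=y^k$ and $\nu=\mu^k$:
$$
\Xi\le\lambda(\mu^k)+C\|q^k-\mu^k\|_{y^k}+CH^3v_k.
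$$
There are at most $1+V/\varepsilon$ other frames, and in them $\Xi\le CH^2$ by (A.5).

Off the good event, the whole sum is at most $\operatorname{poly}(M)T^2$, so it contributes $\operatorname{poly}(M)$ in expectation. The final incomplete frame costs at most $2MH_0F$ in expectation. Combining these facts with (D.4) and (D.5),
$$
\mathcal C^\pi(T)\le F\sum_k\lambda(\mu^k)+CF\rho_{L^*}+CH^{15}V+CHN/L^*+\operatorname{poly}(M).
$$
By Lemma 3,
$$
F\sum_k\lambda(\mu^k)\le\mathcal C^\star(T)+\operatorname{poly}(M)\big(FV+\sqrt{VT}\big).
$$
The choice of $L^*$ gives
$$
F\rho_{L^*}\le\frac{CTM^{7/4}}{\sqrt{FL^*}}\le CM^{5/3}V^{1/3}T^{2/3},\qquad\frac N{L^*}\le CV^{2/3}T^{1/3}\le C\sqrt{VT}.
$$
Since $H\le\operatorname{poly}(M)\log T$ and $1\le V\le T$, there is an absolute constant $d'$ such that
$$
R^\pi(T)\le CM^{5/3}V^{1/3}T^{2/3}+(CM\log T)^{d'}\sqrt{VT}.
$$
Finally, $\sqrt{VT}=(V/T)^{1/6}V^{1/3}T^{2/3}$. Taking $d\ge6d'$ makes the last term at most $V^{1/3}T^{2/3}$, which proves the theorem. ∎
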